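# Contrastive Learning When Every Caption Is Wrong: Positivity, Self-Recaptioning and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of filtering and recaptioning usually assume that some captions are correct. We study data in which a caption only describes something related to its image, so that no pair need be correct. Images and captions are arbitrary decodable renderings of two latent contents. We call the joint law of these contents *positive* if it is a positive semidefinite kernel. This holds whenever they are i.i.d. given an unobserved context.

Under positivity, the noisy data determine the correct captions, up to contents with identical co-occurrence statistics. No larger family of laws closed under pooling and common noise has this property. Moreover, if no replacement of one encoder lowers the population spectral contrastive loss by more than $\varepsilon$, then the linearly normalized encoders agree on *correct* pairs to mean squared error $4\varepsilon$. This yields guarantees for recaptioning without clean data.

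We then consider $d$ concepts with bounded co-occurrence ratios, bounded unknown reporting bias and $\Delta$-separated co-occurrence profiles. A polynomial-time algorithm recovers every correct caption from $\widetilde O(d/\Delta^4)$ pairs, which is optimal up to logarithms for $d^{-1/2}\le\Delta^2\le 1/(200\log d)$. On some instances a sample with only polylogarithmically many correct pairs suffices. There, retraining on the new captions raises feature purity from $O(1/d)$ to $1$, and zero-shot accuracy on most binary tasks from $1/2+o(1)$ to $1$.

## 1 Introduction

Vision-language models such as CLIP [1] learn from images and text that appear together on the web. Often the text does not describe the image. It describes another item on the same page, or another moment of the same video [2]. Weakly matched pairs degrade contrastive training [3], and generated captions can repair part of the damage [4, 5].

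Sun, Zhang, Li and Wang [6] proposed an explanation in a sparse coding model with $d$ features: misaligned captions make neurons mix features, and recaptioning restores their purity. Their captioner is trained on $\Theta(d^2)$ clean pairs, and their web captions report each feature correctly more often than not. Guarantees for linear encoders similarly rest on a fraction $\eta$ of correct pairs and become void as $\eta\to0$ [7, 8]. In these accounts the wrong pairs are only noise. Yet a wrong caption from the same page says something about the image. This leads to our question:

> Can a model learn the correct captions from data in which no caption is correct? For which kinds of misalignment, from how many pairs, and what does it gain by retraining on captions that it wrote itself?

Table 1: Comparison with the closest theoretical works.

| Work | Correct pairs needed | Misalignment law | Data map | Finite samples |
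|---|---|---|---|---|
| [7, 8] | a fraction $\eta$ | shuffling | linear | ✓ |
| [6] | a clean set | paired features | linear | ✓ |
| [9, 10] | none | specified parametric form | nonlinear | |
| **This paper** | none | any positive law, unknown | nonlinear | ✓ |

**Contributions:** We show that a positivity condition on the misalignment can replace correct pairs altogether. Our general results assume that content can be decoded from each modality (Assumption 3.1).

**1. A characterization of correctable misalignment.** Under a positive law, the web distribution determines the correct captions up to statistically indistinguishable contents. Among families of laws closed under pooling and common noise, positivity is also necessary (Theorem 4.1).

**2. Training on wrong pairs aligns the right pairs.** Under a positive law, every stationary point of the population loss in function space is aligned on correct pairs after linear normalization. The quantitative version needs no eigengap, width condition or global optimality (Theorem 4.2). It gives error bounds for recaptioning without clean pairs (Theorem 4.3).

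**3. Nearly matching sample complexity bounds.** In a bounded model with $d$ concepts and separation $\Delta$, exact recovery takes $\widetilde\Theta(d/\Delta^4)$ pairs when $d^{-1/2}\le\Delta^2\le1/(200\log d)$. The algorithm is efficient and tolerates unknown constant-factor reporting bias (Theorem 4.4).

**4. A gain from recaptioning with no new information.** On some instances, the optimal raw-data model fails on most binary zero-shot tasks even with infinite data, and a perfect filter would keep almost nothing. Self-recaptioning of $O(d\log^4d)$ pairs gives pure features and perfect accuracy (Theorem 4.5).

### 1.1 Related Works

**Identifiability in contrastive learning.** The results of [11, 12] recover the latent variables that are identical in the two modalities. The closest precedents without such variables are [9] and its two-modality version [10]. They treat global minimizers when the conditional law of the latents has a specified form matched to the loss, such as von Mises–Fisher on a sphere. That law is one example of a positive law.

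**Spectral theory of contrastive losses.** The spectral loss is due to [13], and [14] relates its multimodal minimizers to a singular value decomposition. For two augmentations of one image, the positive-pair kernel is known to be positive semidefinite [15]. We use this property to identify an unknown correspondence between two different spaces. Our alignment bound is a relative of the Araki–Yamagami inequality [16]. Our analysis of the dynamics borrows the sum–difference decomposition of [17].

**Alignment without parallel data.** Topic-aligned documents have long been used to relate languages [18]. Unpaired alignment relies on asymmetries of the marginal distributions [19, 20], which we do not need. Text-only training of a captioner with injected noise was introduced in [21]. Low-rank co-occurrence matrices can be estimated from linearly many samples [22]. We recover a hidden permutation, and assume no bound on rank or conditioning.

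## 2 Problem Formulation and Algorithm

Let $(x,y)$ be a web pair and $y^-$ an independent web caption. Encoders $f$ and $h$ are square-integrable maps into $\mathbb R^m$, with score $s(x,y)=\langle f(x),h(y)\rangle$. Up to scaling, the population version of the loss in [6] is

$$L(f,h)=-2\,\mathbb E\,s(x,y)+\mathbb E\,s(x,y^-)^2.\tag{1}$$

We measure training progress by two quantities:

$$\varepsilon=L(f,h)-\min\Big\{\inf_{f'}L(f',h),\ \inf_{h'}L(f,h')\Big\},\qquad \mathcal E=L(f,h)-\inf L.\tag{2}$$

The infima range over all square-integrable encoders, and the last one also over all widths. We call $\varepsilon$ the *gap* and $\mathcal E$ the *excess loss*. Always $\varepsilon\le\mathcal E$. The gap vanishes at every stationary point in function space, including saddle points. A model is *optimal* if $\mathcal E=0$.

### 2.1 Training Framework

(S1) **Pre-training on raw data.** Train $f$ and $h$ with the loss (1).

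(S2) **Normalization.** Let $\Sigma_f=\mathbb Eff^\top$ and $\Sigma_h=\mathbb Ehh^\top$. Take a compact singular value decomposition $\Sigma_f^{1/2}\Sigma_h^{1/2}=U\Lambda V^\top$ with $\Lambda=\mathrm{diag}(\sigma_k)$. Using pseudo-inverses, set

$$u=U^\top\Sigma_f^{-1/2}f,\qquad v=V^\top\Sigma_h^{-1/2}h,\qquad F=\Lambda u,\qquad G=\Lambda v.\tag{3}$$

Then $(u_k)$ and $(v_k)$ are orthonormal families, and $s=\sum_k\sigma_ku_k(x)v_k(y)$.

(S3) **Self-recaptioning.** We consider two captioners.

- *Decoding.* Train a decoder on text alone to recover $y$ from $G(y)+\tau g$, where $g$ is standard Gaussian and $\tau>0$. Caption $x$ by decoding $F(x)+\tau g$.
- *Matching.* Couple the image marginal and the caption marginal so as to minimize $\mathbb E\|F(x)-G(\hat y)\|^2$.

(S4) **Retraining.** Minimize (1) on the pairs $(x,\hat y)$.

Stages (S2) and (S3) use only the two marginals. Theorems 4.2 and 4.3 treat these as known, which corresponds to unlimited unpaired data. Theorems 4.4 and 4.5 count every sample.

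### 2.2 Downstream Tasks

In zero-shot classification, the classes partition the possible contents. The prompt for a class is a distribution over captions. An image $x$ receives the class whose prompt has the largest mean score $s(x,\cdot)$, with ties going to the first class.

For finitely many contents and encoders with nonnegative outputs, such as ReLU outputs, define the *feature purity*

$$\mathrm{Pur}(f,h)=\frac{\sum_k\mathbb E\big[f_k(x)h_k(y^-)\mathbf 1\{x\text{ and }y^-\text{ have the same content}\}\big]}{\sum_k\mathbb E[f_k(x)h_k(y^-)]}.\tag{4}$$

It equals $1$ exactly when every neuron pair with two nonzero halves responds to a single content, the same in both modalities.

## 3 Technical Assumptions and Setups

### 3.1 Data Model

All spaces are standard Borel.

**Assumption 3.1** (Decodable renderings). *A pair of contents $(z,z')$ is drawn from an unknown* misalignment law *on $\mathcal Z\times\mathcal Z$. Given these, $x\sim R_X(\cdot\mid z)$ and $y\sim R_Y(\cdot\mid z')$ are independent. The unknown Markov kernels $R_X,R_Y$ are arbitrary, except that each rendering determines its content through a measurable map.*

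A caption is *correct* if it has the content of its image. A *correct pair* $(x,y^\star)$ is obtained by rendering the same $z$ independently in both modalities. The learner sees only web pairs $(x,y)$.

The *signature* of a caption is the web conditional law $\mathsf s(y)=\mathrm{Law}(x\mid y)$. It depends only on the content of $y$.

### 3.2 Positive Misalignment

**Definition 3.1.** *A misalignment law is* positive *if $\mathbb E[\overline{\phi(z)}\phi(z')]$ is real and nonnegative for every bounded measurable $\phi:\mathcal Z\to\mathbb C$.*

Equivalently, $z$ and $z'$ have the same law $\mu$, and the operator $(T\phi)(z)=\mathbb E[\phi(z')\mid z]$ on $L^2(\mu)$ is self-adjoint and positive semidefinite. Here are four examples.

- **Shared context.** If $z,z'$ are i.i.d. given a context $c$, then $\mathbb E[\overline{\phi(z)}\phi(z')]=\mathbb E|\mathbb E[\phi(z)\mid c]|^2$. If the conditional laws have no atoms, every caption is wrong almost surely.
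- **Time lag.** Let $z,z'$ be values of a stationary process separated by an independent centered Gaussian or Laplace lag. Such a lag is a difference of two i.i.d. times, so the path is a shared context.
- **Shuffling.** The model of [8] is a mixture of $z'=z$ and an independent $z'$. Both are positive.
- **Paired features.** Let $x=\mathbf Mz+\xi$ and $y=\mathbf Hz'+\xi'$, with orthonormal dictionaries, i.i.d. sparse coordinates in $z$, and independent isotropic Gaussian noises of equal variance. Obtain $z'$ by swapping each of $d/2$ fixed feature pairs independently with probability $C_s\le1/2$. For $C_s<1/2$ this realizes the noisy pairs of [6, Assumption B.1], up to $O(1/d)$ in the conditional probabilities. The two codes are independent rate-$a$ swaps of one context code, where $2a(1-a)=C_s$. To meet Assumption 3.1, take the contents to be $x$ and $O^\top y$, for an orthogonal $O$ with $O\mathbf M=\mathbf H$.

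A family of misalignment laws is *stable* if it is closed under two operations. *Pooling* takes a finite mixture of laws on one space. *Common noise* passes $z$ and $z'$ independently through the same Markov kernel into any content space.

### 3.3 Finitely Many Concepts with Reporting Bias

Some concepts are photographed more often than they are mentioned. Our finite model allows this.

**Assumption 3.2.** *Images and captions are indices in $[d]$. For an unknown permutation $\pi$,*

$$\Pr(x=i,\ y=\pi(j))=a_ib_jS_{ij}/d^2.\tag{5}$$

*The unknown matrix $S$ is symmetric and positive semidefinite, and each row has mean $1$. The entries $S_{ij}$ and the unknown biases $a_i,b_j$ lie in $[1/B,B]$. For $i\ne j$,*

$$\frac1d\sum_l(S_{il}-S_{jl})^2\ge\Delta^2.\tag{6}$$

*The learner knows $d$, $B\ge2$ and $\Delta\in(0,1]$.*

The correct caption of $i$ is $\pi(i)$, so a web pair is correct with probability at most $B^3/d$. We write $C_B$ for constants that depend only on $B$.

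## 4 Main Results

### 4.1 Intuition and Informal Insights

**(I) Positive misalignment blurs contents without displacing them.** Contrastive training finds left and right singular functions of $T$. For a positive operator these coincide. The two encoders therefore compute the same functions of content, although they may never see the same content together.

**(II) A few features can identify a content.** Let $z$ be uniform on a circle, and let $z'-z$ be wrapped Gaussian noise. Frequency $k$ is damped by $e^{-ck^2}$, so fine detail has almost no effect on the loss. But a width-three minimizer learns $1$, $\cos z$ and $\sin z$, and these determine $z$ exactly.

**(III) Recaptioning makes this information usable.** A nonlinear decoder can read $z$ from three features, while the linear zero-shot rule can express few classes with them. Retraining on decoded captions removes the blur.

### 4.2 Identifiability and Alignment

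**Theorem 4.1 (Positivity characterizes correctable families).** *Suppose Assumption 3.1 holds.*

*(a) Under a positive law, $\mathsf s(y^\star)$ is almost surely a function of $x$, and the web law alone determines this function. If distinct contents have distinct signatures, the web law determines the law of $(x,y^\star)$.*

*(b) The positive laws form a stable family. Every stable family containing a non-positive law contains two laws that, with suitable renderings, give the same web law but disagree about the correct caption of every image. In both models, distinct contents have distinct signatures.*

**Remark 4.1.** Part (b) applies to all algorithms with unlimited data. A family that is not stable may be correctable for other reasons, as the biased family of Assumption 3.2 is.

When $z$ and $z'$ have the same law, let $\nu$ be the Hilbert–Schmidt distance from $T$ to the self-adjoint positive semidefinite operators. Positive laws have $\nu=0$.

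**Theorem 4.2 (Training on wrong pairs aligns correct pairs).** *Suppose Assumption 3.1 holds and $z,z'$ have the same law.*

*(a) For all encoders of any width,*

$$\mathbb E\|F(x)-G(y^\star)\|^2\le4(\sqrt\varepsilon+\nu)^2.\tag{7}$$

*With finitely many contents, the left side lies in $[\nu^2,4\nu^2]$ for every optimal model.*

*(b) Let the law be positive and let $\lambda>0$. Run gradient flow in $L^2$ function space on $\frac12L+\frac\lambda2(\mathbb E\|f\|^2+\mathbb E\|h\|^2)$. From any initialization,*

$$\mathbb E\|f_t(x)-h_t(y^\star)\|^2\le e^{-2\lambda t}\Big(\mathbb E\|f_0(x)-h_0(y^\star)\|^2+\frac{\|\Sigma_{f_0}-\Sigma_{h_0}\|_F^2}{2\lambda}\Big).\tag{8}$$

**Remark 4.2.** The fraction of wrong captions does not appear in (7). Its role is taken by $\nu$.

The gap is the excess risk of an ordinary regression, because

$$L(f,h)=\mathbb E\|\Sigma_h^{1/2}f(x)-\Sigma_h^{-1/2}h(y)\|^2-\operatorname{rank}\Sigma_h\ge-m.$$

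Suppose the encoders are refitted in turn, each time to excess risk at most $\varepsilon_0$. After the first fit $L\le\varepsilon_0$, and while the gap exceeds $2\varepsilon_0$ the next fit lowers $L$ by more than $\varepsilon_0$. So the gap reaches $2\varepsilon_0$ within $m/\varepsilon_0+2$ fits.

The decay in (8) does not require collapse. Near the origin, $f+h$ grows along every eigenfunction of $T$ with eigenvalue above $\lambda$.

### 4.3 Self-Recaptioning and Its Sample Complexity

If the misalignment law has a density $\kappa\in L^2(\mu\otimes\mu)$, we compare contents by the diffusion distance [23] between their signatures,

$$D(z,\hat z)^2=\int(\kappa(w,z)-\kappa(w,\hat z))^2\,d\mu(w).$$

**Theorem 4.3 (Recaptioning without clean pairs).** *Suppose Assumption 3.1 holds with a positive law, and (S2)–(S3) use the exact marginals.*

*(a) Fix any decoder and any $[0,1]$-valued loss between the input content and the output content. Let $R_{\rm txt}$ and $R_{\rm img}$ be the expected losses on the inputs $G(y)+\tau g$ and $F(x)+\tau g$. Then*

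$$\sqrt{R_{\rm img}}\le\sqrt{R_{\rm txt}}+\sqrt\varepsilon/\tau.$$

*(b) If $\kappa\in L^2$, the content $\hat z$ of the caption produced by matching satisfies $\mathbb E\,D(z,\hat z)^2\le36\,\mathcal E$.*

*(c) Let $\kappa\le B$, and let $\mathcal K$ be a finite class of models with $|s|\le B$. From $2n$ web pairs, choose the model minimizing $\sum_{p\le n}[-2s(x_p,y_p)+s(x_p,y_{n+p})^2]$. With probability at least $1-\delta$, matching gives*

$$\mathbb E\,D(z,\hat z)^2\le108\min_{\mathcal K}\mathcal E+O\big(B^2\log(2|\mathcal K|/\delta)/n\big).$$

**Remark 4.3.** Part (a) bounds the error of an image captioner by two quantities that involve no correct pair: a text reconstruction error and a regression excess risk on web data.

**Theorem 4.4 (Sample complexity of exact recaptioning).** *Consider Assumption 3.2.*

*(a) A polynomial-time algorithm recovers $\pi$ exactly, with probability at least $1-1/d$, from*

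$$n\ge C_B\,d\,\Delta^{-4}\log^2(2d/\Delta)\tag{9}$$

*web pairs.*

*(b) Let $d$ be even, $d^{-1/2}\le\Delta^2\le1/(200\log d)$ and $n\le d/(400\Delta^4)$. For every algorithm there is a shared-context instance with $B=2$ and $a=b=\mathbf 1$ on which it captions fewer than $d/\log d$ concepts correctly, with probability $1-o(1)$ as $d\to\infty$.*

**Remark 4.4.** The algorithm balances concept frequencies and then runs a version of (S1)–(S3) on fresh batches. No singular value of $S$ enters the bound. The upper limit on $\Delta$ in (b) loses only a constant, since Assumption 3.2 forces $\Delta^2=O(B^2/\log d)$ (Appendix E.3).

The result also applies when the features are hidden in unknown dictionaries.

**Corollary 4.1 (Sparse coding).** *Let $x=\mathbf Mz+\xi$ and $y=\mathbf Hz'+\xi'$, with unknown column-orthonormal $\mathbf M,\mathbf H\in\mathbb R^{d_1\times d}$ and independent $\mathcal N(0,\sigma_\xi^2I)$ noises. Given a context $c$, let all coordinates of $z,z'\in\{0,1\}^d$ be independent, with odds $a_j\omega_j(c)/d$ and $b_j\omega_j(c)/d$ of being active. Assume $a_j,b_j,\omega_j(c)\in[1/B_0,B_0]$ for a constant $B_0$.*

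*Conditioned on one active feature in each modality, the pair of features has the form (5), with $B$ depending only on $B_0$. Suppose (6) and (9) hold, $\log n\le d_1$, and the known noise level satisfies $\sigma_\xi^2\le c_0/\sqrt{d_1\log n}$ for a small absolute constant $c_0$. Then, with probability $1-O(1/d)$, a polynomial-time algorithm outputs $d$ neuron pairs such that, up to their order,*

$$\|w_j-\mathbf M_j\|^2+\|v_j-\mathbf H_j\|^2=O(d\,d_1\sigma_\xi^2/n)\qquad\text{for all }j.$$

These are pure, correctly paired weights, although a caption shares a feature with its image only with probability $O(1/d)$. The dictionaries are learned by clustering rather than by SGD.

### 4.4 Performance Comparison on Downstream Tasks

**Theorem 4.5 (Raw training versus self-recaptioning).** *With finitely many contents under Assumption 3.1, every optimal model with nonnegative outputs has $\mathrm{Pur}(f,h)=\Pr(z=z')$. Moreover, for every large even $d$ there is a shared-context instance of Assumption 3.2, with $B=2$, on which the following hold.*

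*(a) For all but an $o(1)$ fraction of the binary labelings of the concepts, every optimal model for the raw population loss has zero-shot accuracy at most $1/2+O(\log d/\sqrt d)$, whatever the prompts. If its outputs are nonnegative, its purity is $3/(2d)$.*

*(b) Recaption a sample of $n=O(d\log^4d)$ raw pairs using Theorem 4.4(a). With probability at least $1-1/d$, every optimal model for the recaptioned sample has accuracy $1$ on every labeling, using uniform prompts on the classes. If its outputs are nonnegative, its purity is $1$.*

**Remark 4.5.** The sample in (b) contains $O(\log^4d)$ correct pairs in expectation. A perfect filter would therefore leave almost every concept without data. The theorem also separates two notions: the optimal raw model is exactly aligned by Theorem 4.2, while its purity is nearly zero. Recaptioning converts alignment into purity.

## 5 Conclusion

For decodable renderings and positive misalignment, correct pairs are unnecessary. Contrastive training aligns the modalities, and a sufficiently accurate model can write its own captions.

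The results have limits. They concern the spectral loss, and the dynamics result is in function space, so it does not establish convergence of SGD on network weights. Assumption 3.1 makes modality-specific details independent of the context given the content. Reporting bias is treated only for finitely many concepts. We ran no experiments, and how close real web data are to a positive law remains to be measured.

## Appendix

Appendix A collects notation and tools. Appendices B–E prove Theorems 4.1–4.4 in order. Appendix F proves Corollary 4.1, and Appendix G proves Theorem 4.5.

## A Preliminaries

Suppose $z$ and $z'$ have the same law. Let $\mathcal H$ be the real $L^2$ space of a correct pair $(x,y^\star)$. Let $\mathcal H_X,\mathcal H_Y,\mathcal H_Z$ be the subspaces of functions of $x$, $y^\star$ and $z$. Decodability gives $\mathcal H_Z\subseteq\mathcal H_X\cap\mathcal H_Y$. Since $y$ and $y^\star$ have the same law, we identify a function $\psi$ of a caption with $\psi(y^\star)\in\mathcal H_Y$.

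Extend operators on $\mathcal H_Z=L^2(\mu)$ by zero on its orthogonal complement. This preserves positivity and Hilbert–Schmidt norms. Then

$$\mathbb E[\phi(x)\psi(y)]=\langle\phi,T\psi\rangle\qquad(\phi\in\mathcal H_X,\ \psi\in\mathcal H_Y).\tag{10}$$

Indeed, by conditional independence the left side is $\mathbb E[\phi_0(z)\psi_0(z')]$, where $\phi_0,\psi_0$ are the projections onto $\mathcal H_Z$.

If the misalignment law has an $L^2$ density $\kappa$ with respect to the product of its marginals, the web law has density $k(x,y)=\kappa(z,z')$. Completing the square under the product of the web marginals gives $L=\|s-k\|^2-\|k\|^2$. Finite-rank kernels are dense, so

$$\mathcal E=\|s-k\|^2.\tag{11}$$

This identity does not need equal marginals.

Besides standard scalar concentration inequalities, we use three results.

- *Matrix Bernstein* [24]. Let $X_p$ be independent centered $d\times d$ matrices with $\|X_p\|\le R$. If $\sum\mathbb EX_pX_p^\top$ and $\sum\mathbb EX_p^\top X_p$ have norm at most $v$, then $\Pr(\|\sum X_p\|\ge t)\le2d\exp(-t^2/(2v+2Rt/3))$.
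- *Sinkhorn scaling* [25]. For a symmetric matrix $\Gamma$ with positive entries, there are $\theta_i>0$ such that $(\theta_i\Gamma_{ij}\theta_j)$ has all row means equal to $1$.
- *Sauer's bound.* Affine halfspaces induce at most $(d+1)^{r+1}$ labelings of $d$ points in $\mathbb R^r$.

## B Identifiability

**Proof of Theorem 4.1(a).** Define $K:\mathcal H_Y\to\mathcal H_X$ by $(K\psi)(x)=\mathbb E[\psi(y)\mid x]$. As a map from caption functions to image functions, it depends only on the web law.

The range of $T$ lies in $\mathcal H_X\cap\mathcal H_Y$. So (10) shows that $K$ and $K^*$ are the restrictions of $T$ to $\mathcal H_Y$ and $\mathcal H_X$. The restriction to $\mathcal H_X$ is also a positive operator on $\mathcal H_X$, and its square is $KK^*$. By uniqueness of positive square roots, for every bounded $\phi$,

$$\int\phi\,d\mathsf s(y^\star)=(K^*\phi)(y^\star)=\big((KK^*)^{1/2}\phi\big)(x)\quad\text{almost surely}.$$

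Applying this to a countable measure-determining set of functions $\phi$ proves the first claim. If signatures determine contents, the law of $y^\star$ given $x$ is the caption marginal conditioned on this signature. ∎

**Proof of Theorem 4.1(b).** Mixtures preserve positivity. Common noise $R$ replaces the test function $\phi$ by $R\phi$, so it preserves positivity too.

Now take a non-positive law in a stable family. Choose $\phi$ with $|\phi|\le1$ and $w=\mathbb E[\overline{\phi(z)}\phi(z')]\notin[0,\infty)$. Write $w=|w|e^{i\alpha}$, where $|w|>0$ and $0<\alpha<2\pi$.

For $t\in\{0,2\pi/3,4\pi/3\}$, send each content to an angle $\theta$ with density $1+\operatorname{Re}(\phi(z)e^{-i(\theta+t)})$ relative to the uniform law. Pool the three resulting laws with equal weights. Expand the product of the two densities using

$$\operatorname{Re}p\,\operatorname{Re}q=\tfrac12\operatorname{Re}(pq)+\tfrac12\operatorname{Re}(\bar pq).$$

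The terms containing $e^{-it}$ or $e^{-2it}$ average to zero. So the family contains the law with density

$$1+\tfrac12|w|\cos(\theta-\theta'+\alpha).$$

The same construction with the constant function $\sqrt{|w|}$ shows that it also contains the law with density $1+\frac12|w|\cos(\theta-\theta')$.

Render the first law by $x=\theta$, $y=\theta'$, and the second by $x=\theta$, $y=\theta'+\alpha$. The web laws coincide, and signatures are distinct because $|w|>0$. The correct caption of $x$ is $x$ in the first model and $x+\alpha$ in the second. ∎

## C Alignment

**Proof of Theorem 4.2(a).** Each $v_k$ is a linear combination of the coordinates of $h$. Hence every score $\sum_k\phi_k(x)v_k(y)$ can be obtained by changing $f$ alone. By (10) and orthonormality, its loss is

$$\sum_k\big(\|\phi_k-Tv_k\|^2-\|Tv_k\|^2\big).$$

Compare $\phi_k=\sigma_ku_k$ with $\phi_k=Tv_k$, and argue in the same way for $h$. This gives

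$$\sum_k\|\sigma_ku_k-Tv_k\|^2\le\varepsilon,\qquad\sum_k\|\sigma_kv_k-T^*u_k\|^2\le\varepsilon.\tag{12}$$

Let $T_0$ be self-adjoint and positive semidefinite. Since $(u_k)$ and $(v_k)$ are orthonormal, replacing $T$ or $T^*$ by $T_0$ increases the square root of either sum by at most $\|T-T_0\|_{\rm HS}$. Now

$$(\sigma_kI+T_0)(u_k-v_k)=(\sigma_ku_k-T_0v_k)-(\sigma_kv_k-T_0u_k).$$

By positivity, the left side has norm at least $\sigma_k\|u_k-v_k\|$. Therefore

$$\mathbb E\|F(x)-G(y^\star)\|^2=\sum_k\sigma_k^2\|u_k-v_k\|^2\le4\big(\sqrt\varepsilon+\|T-T_0\|_{\rm HS}\big)^2.$$

Taking the infimum over $T_0$ proves (7).

For an optimal model with finitely many contents, (11) gives $s=k$. Thus $T=\sum_k\sigma_ku_k\otimes v_k$ with $u_k,v_k\in\mathcal H_Z$, and

$$\sum_k\sigma_k^2\|u_k-v_k\|^2=\Big\|T-\sum_k\sigma_kv_k\otimes v_k\Big\|_{\rm HS}^2\ge\nu^2.\qquad∎$$

**Proof of Theorem 4.2(b).** With $T$ acting on each coordinate, the flow is

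$$\dot f=Th-\Sigma_hf-\lambda f,\qquad\dot h=Tf-\Sigma_fh-\lambda h.$$

The vector field is locally Lipschitz. Since $\|T\|\le1$, the derivative of $\|f\|^2+\|h\|^2$ is at most twice its value. So the solution exists for all time.

Put $N=\Sigma_f-\Sigma_h$ and $\bar\Sigma=(\Sigma_f+\Sigma_h)/2$. In $\dot\Sigma_f-\dot\Sigma_h$, the terms containing $T$ cancel by self-adjointness, and the terms $\Sigma_f\Sigma_h+\Sigma_h\Sigma_f$ cancel as well. Hence $N_t=e^{-2\lambda t}N_0$.

The difference $q=f-h\in\mathcal H^m$ satisfies

$$\dot q=-Tq-\bar\Sigma q-\lambda q+\tfrac12N(f+h).$$

Both $T$ and $\bar\Sigma$ are positive semidefinite, and $\mathbb E[(f-h)^\top N(f+h)]=\|N\|_F^2$. Thus

$$\frac d{dt}\|q\|^2\le-2\lambda\|q\|^2+e^{-4\lambda t}\|N_0\|_F^2.$$

Multiplying by $e^{2\lambda t}$ and integrating gives (8). ∎

## D Recaptioning

**Proof of Theorem 4.3(a).** Given a correct pair, let $p$ and $q$ be the densities of $\mathcal N(F(x),\tau^2I)$ and $\mathcal N(G(y^\star),\tau^2I)$. Then

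$$\int(\sqrt p-\sqrt q)^2=2-2e^{-\|F(x)-G(y^\star)\|^2/(8\tau^2)}\le\frac{\|F(x)-G(y^\star)\|^2}{4\tau^2}.$$

By (7), the expectation is at most $\varepsilon/\tau^2$.

Let $\ell(z,w)\in[0,1]$ be the decoder's mean loss on input $w$ when the content is $z$. Then $R_{\rm img}=\mathbb E\int\ell p$. Also $R_{\rm txt}=\mathbb E\int\ell q$, since $(z,y^\star)$ has the law of $(z',y)$. The $L^2$ triangle inequality for $\sqrt{\ell p}$ and $\sqrt{\ell q}$ proves the claim. ∎

**Proof of Theorem 4.3(b).** An optimal matching exists: couple the laws of $F$ and $G$ optimally in Euclidean space, and lift the coupling by conditional distributions. The correct pair is a competing coupling. So by (7), both $\mathbb E\|F(x)-G(y^\star)\|^2$ and $\mathbb E\|F(x)-G(\hat y)\|^2$ are at most $4\mathcal E$.

Draw $y^\star$ and $\hat y$ independently given $x$. Since the $u_k$ are orthonormal, $\|s(\cdot,y^\star)-s(\cdot,\hat y)\|=\|G(y^\star)-G(\hat y)\|$. Hence

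$$D(z,\hat z)\le\|(k-s)(\cdot,y^\star)\|+\|G(y^\star)-F(x)\|+\|F(x)-G(\hat y)\|+\|(s-k)(\cdot,\hat y)\|.$$

Both captions have the web marginal, so by (11) each outer term has mean square $\mathcal E$. The root mean square of the sum is at most $6\sqrt{\mathcal E}$. ∎

**Proof of Theorem 4.3(c).** Since $\kappa$ is a density, $B\ge1$. For a fixed model, the variables

$$W_p=-2(s-k)(x_p,y_p)+(s^2-k^2)(x_p,y_{n+p})$$

are i.i.d. with mean $\mathcal E$. They satisfy $|W_p|\le5B^2$ and $\mathbb EW_p^2\le8B\mathcal E+8B^2\mathcal E$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every model satisfies

$$\Big|\frac1n\sum_pW_p-\mathcal E\Big|\le\frac{\mathcal E}2+O\Big(\frac{B^2\log(2|\mathcal K|/\delta)}n\Big).$$

The chosen model minimizes $\sum_pW_p$. Its excess loss is therefore at most $3\min_{\mathcal K}\mathcal E+O(B^2\log(2|\mathcal K|/\delta)/n)$. Apply (b). ∎

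## E Sample Complexity

### E.1 Upper Bound

The algorithm is equivariant under relabeling, so assume $\pi$ is the identity. Let $P$ be the matrix of probabilities in (5). The matrix $A=S/d$ is positive semidefinite and doubly stochastic, with $\|A\|=1$ and $\operatorname{tr}A\le B$.

Put $k_i=\sqrt d\,Ae_i$. By (6), $\|k_i-k_j\|\ge\Delta$ for $i\ne j$. Also $k_i=A^{1/2}w_i$, where $w_i=\sqrt d\,A^{1/2}e_i$ has $\|w_i\|^2=S_{ii}\le B$. So for every matrix $X$ with $d$ rows,

$$\|X^\top k_i\|^2\le B\,\|X^\top AX\|.\tag{13}$$

Set $\delta=\Delta^2/(10^4B)$ and $\eta=\delta/(100B)$. Below, $\hat P$ always denotes the empirical law of a fresh batch, and we condition on all earlier batches. The constants are chosen so that each of the three steps fails with probability at most $1/(3d)$.

**Step 1: Balancing.** Start with $\beta=\mathbf 1$. Alternate the Sinkhorn updates

$$\alpha_i\leftarrow\frac1{d(\hat P\beta)_i},\qquad\beta_j\leftarrow\frac1{d(\hat P^\top\alpha)_j}$$

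for $\lceil2B\log(B/\eta)\rceil$ rounds. Each update uses $n_1=C_Bd\eta^{-2}\log(2d/\Delta)$ new pairs.

Write $p_i=\alpha_ia_i$ and $q_j=\beta_jb_j$. For a positive vector, define its spread by $\rho(q)=\max q/\min q-1$. Initially $\rho(q)\le B^2$.

Suppose $\rho(q)\le B^2$ before an update of $\alpha$. Then $\max\beta/\min\beta\le2B^4$. So $(\hat P\beta)_i$ is an average of variables in $[0,\max\beta]$ whose mean is at least $\max\beta/(2B^7d)$. By Chernoff's bound it is within a factor $e^{\pm\eta}$ of its mean, except with probability $2\exp(-\Omega(n_1\eta^2/(B^7d)))$. This permits a union bound over all coordinates and updates.

Since $d(P\beta)_i=a_i(Aq)_i$, each $p_i$ is within a factor $e^{\pm\eta}$ of $1/(Aq)_i$. All entries of $A$ are at least $1/(Bd)$. Multiplication by $A$ therefore shrinks $\max q-\min q$ by a factor $1-1/B$ and does not decrease $\min q$. Hence

$$\rho(p)\le e^{2\eta}\big(1+(1-1/B)\rho(q)\big)-1\le4\eta+\Big(1-\frac1{2B}\Big)\rho(q).$$

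The same argument applies to updates of $\beta$. The spreads stay below $B^2$, and both final spreads are at most $9B\eta$. The last update then gives $|\log(p_iq_j)|\le\eta+9B\eta\le\delta/10$. In particular,

$$|p_iq_j-1|\le\delta/2,\qquad\alpha_i\beta_j\le2B^2.$$

For each later batch, define $\hat A=d\,\mathrm{diag}(\alpha)\hat P\,\mathrm{diag}(\beta)$. Its mean $A'$ has entries $p_iq_jA_{ij}$, so $|A'-A|\le(\delta/2)A$ entrywise. It follows that $\|A'-A\|\le\delta/2$. By (13) with $X=I$, every row and column of $\sqrt d(A'-A)$ has norm at most $\delta\sqrt B/2\le0.01\Delta$.

**Step 2: Contrastive pre-training.** The matrix $\hat A$ averages independent matrices $d\alpha_i\beta_je_ie_j^\top$. These have norm at most $2B^2d$, and their two second-moment matrices have norm at most $4B^2d$. By matrix Bernstein, a batch of $C_Bd\delta^{-2}\log(2d)$ pairs gives $\|E\|\le\delta$, where $E=\hat A-A$.

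Let $\hat U\hat\Lambda\hat V^\top$ be the part of the singular value decomposition of $\hat A$ with singular values at least $2\delta$, and let $m$ be its rank. By Weyl's inequality, $A$ has $m$ eigenvalues that are at least $\delta$. So $m\le B/\delta$. The score $d\,\hat U\hat\Lambda\hat V^\top$ minimizes the reweighted empirical loss at width $m$, with uniform negatives.

Put $X=\hat U-\hat V$. Subtracting the relations $\hat A\hat V=\hat U\hat\Lambda$ and $\hat A^\top\hat U=\hat V\hat\Lambda$ gives

$$AX+X\hat\Lambda=\Xi,\qquad\Xi=E\hat V-E^\top\hat U,\qquad\|\Xi\|\le2\delta.$$

The standard solution of this Sylvester equation [26, Section VII.2] is

$$X=\int_0^\infty e^{-sA}\,\Xi\,e^{-s\hat\Lambda}\,ds,$$

as one checks by differentiating $e^{-sA}Xe^{-s\hat\Lambda}$.

Let $\Pi_t$ project onto the eigenspaces of $A$ with eigenvalues above $t$. The integral gives $\|\Pi_tX\|\le2\delta/(t+2\delta)$. Since $A=\int_0^\infty\Pi_t\,dt$,

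$$\|X^\top AX\|\le\int_0^\infty\frac{4\delta^2}{(t+2\delta)^2}\,dt=2\delta.$$

For $Q=I-\hat U\hat U^\top$, we also have $\|QAQ\|\le\|Q\hat A\|+\delta\le3\delta$. By (13), $\|X^\top k_i\|\le\sqrt{2B\delta}$ and $\|Qk_i\|\le\sqrt{3B\delta}$. Since $\sqrt{B\delta}=\Delta/100$,

$$\|\hat V^\top k_i-\hat U^\top k_i\|\le0.015\Delta,\qquad\|\hat V^\top k_i-\hat U^\top k_j\|\ge\Delta-2\sqrt{3B\delta}-\sqrt{2B\delta}\ge0.95\Delta\tag{14}$$

for all $i\ne j$.

**Step 3: Matching.** Keep $\hat U$ and $\hat V$ fixed. On a fresh batch of size $n_3$, compute

$$F_i=\sqrt d\,\hat V^\top\hat A^\top e_i,\qquad G_j=\sqrt d\,\hat U^\top\hat Ae_j.$$

By Step 1, their means are within $0.01\Delta$ of $\hat V^\top k_i$ and $\hat U^\top k_j$. Moreover,

$$\mathbb E\|F_i-\mathbb EF_i\|^2\le\frac{d^3}{n_3}\sum_jP_{ij}(\alpha_i\beta_j)^2\|\hat V^\top e_j\|^2\le\frac{4B^7dm}{n_3},$$

and the same bound holds for $G_j$. With $n_3=C_Bd\Delta^{-4}$, it is at most $\Delta^2/800$.

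Fix $(i,j)$. By Markov's inequality, both vectors are within $0.1\Delta$ of their means with probability at least $3/4$. In that event, (14) shows that $\|F_i-G_j\|<\Delta/2$ exactly when $i=j$.

Take a majority vote of this test over $O(\log(2d))$ batches. By Hoeffding's inequality and a union bound, all $d^2$ decisions are correct. The total number of pairs is within (9), and every step takes polynomial time. This proves Theorem 4.4(a). ∎

### E.2 Lower Bound

**The instances.** Let $d$ be even, and let $r$ be an integer with $20\log d\le r\le\sqrt d/8$. For $W\in\{\pm1\}^{(d/2)\times r}$, let $U$ be $W$ stacked on $-W$, with rows $u_i$. Set $a=b=\mathbf 1$ and

$$S_{ij}=1+\frac{\langle u_i,u_j\rangle}{2r}.\tag{15}$$

This matrix has row means $1$ and entries in $[1/2,3/2]$. It comes from a shared context: choose $(l,t)$ uniformly in $[r]\times\{\pm1\}$, and draw concept $i$ with probability $(1+tU_{il}/\sqrt2)/d$.

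Call $W$ *good* if $\frac d4I\preceq W^\top W\preceq dI$ and distinct rows of $W$ have inner products at most $r/2$ in absolute value. For uniform $W$,

$$\mathbb E\|W^\top W-\tfrac d2I\|_F^2\le r^2d/2\le d^2/128.$$

So the first condition fails with probability at most $1/8$. By Hoeffding's inequality, the second fails with probability at most $(d^2/8)\cdot2e^{-r/8}\le1/4$. Thus at least half of all $W$ are good.

For good $W$ and $i\ne j$, we have $\|u_i-u_j\|^2\ge r$ and $U^\top U\succeq\frac d2I$. Hence

$$\frac1d\sum_l(S_{il}-S_{jl})^2=\frac{\|U(u_i-u_j)\|^2}{4r^2d}\ge\frac1{8r}.\tag{16}$$

**Proof of Theorem 4.4(b).** Take $r=\lfloor1/(8\Delta^2)\rfloor$. For large $d$ it lies in the range above, and $r\ge1/(9\Delta^2)$. By (16), every good $W$ satisfies (6). The bound on $n$ gives $n\le r^2d/4$.

Draw $\pi$ uniformly and, independently, a uniformly random good $W$. Let $\mathbb Q$ be the law of $n$ independent uniform pairs. Let $\mathcal L_\pi$ be the likelihood ratio of the data given $\pi$ with respect to $\mathbb Q$. For independent good $W,W'$,

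$$\mathbb E_{\mathbb Q}\mathcal L_\pi^2=\mathbb E\Big(1+\frac{\|W^\top W'\|_F^2}{r^2d^2}\Big)^n\le\mathbb E\,e^{t\|W^\top W'\|_F^2},\qquad t=\frac n{r^2d^2}\le\frac1{4d}.$$

Fix a good $W$, and drop the conditioning on $W'$ at the cost of a factor $2$. Let $w'$ be a uniform sign column and $g$ a standard Gaussian vector. Using $\cosh s\le e^{s^2/2}$,

$$\mathbb E\,e^{t\|W^\top w'\|^2}=\mathbb E\,e^{\sqrt{2t}\langle Wg,w'\rangle}\le\mathbb E\,e^{t\|Wg\|^2}=\det(I-2tW^\top W)^{-1/2}\le e^{trd}.$$

The last step uses $2t\|W^\top W\|\le1/2$ and $\operatorname{tr}W^\top W=rd/2$. Multiplying over the $r$ independent columns gives

$$\mathbb E_{\mathbb Q}\mathcal L_\pi^2\le2e^{n/d}\le2e^{d/256}.$$

We finish with a change of measure, also used for planted matchings in [27]. If the data have law $\mathbb Q$ independently of $\pi$, any estimator agrees with $\pi$ in at least $k$ places with probability at most $\binom dk(d-k)!/d!=1/k!$. By Cauchy–Schwarz, the probability under the true joint law is at most $(2e^{d/256}/k!)^{1/2}$.

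For $k=\lceil d/\log d\rceil$ we have $\log k!=(1-o(1))d$, so this bound tends to zero. It is an average over instances, so it holds for at least one instance. ∎

### E.3 The Range of the Separation

Use the vectors $k_i=A^{1/2}w_i$ from Appendix E.1. Sudakov's minoration says that $d$ vectors at mutual distance at least $\Delta$ satisfy $\mathbb E\max_i\langle g,k_i\rangle\ge c\Delta\sqrt{\log d}$ for an absolute constant $c>0$. On the other hand,

$$\mathbb E\max_i\langle g,k_i\rangle\le\sqrt B\,\mathbb E\|A^{1/2}g\|\le\sqrt{B\operatorname{tr}A}\le B.$$

Thus $\Delta^2=O(B^2/\log d)$.

## F Sparse Coding

**Proof of Corollary 4.1.** Let $p_0(c)=\Pr(z=z'=0\mid c)$, which lies in $[e^{-2B_0^2},1]$. Then

$$\Pr(z=e_i,z'=e_j)=a_ib_j\Gamma_{ij}/d^2,\qquad\Gamma_{ij}=\mathbb E[p_0(c)\omega_i(c)\omega_j(c)].$$

The matrix $\Gamma$ is positive semidefinite, with entries between two positive constants. Its Sinkhorn factors satisfy $\theta_i\bar\theta\in[1/\max\Gamma,1/\min\Gamma]$, where $\bar\theta$ is their mean. So they too lie between positive constants. Absorbing them and the normalizing constant into the biases gives (5).

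Gaussian and sub-exponential tail bounds, with the condition on $\sigma_\xi$, show that with probability $1-O(1/n)$ all $p,q\le n$ satisfy

$$\big|\langle x_p,x_q\rangle-\langle z_p,z_q\rangle-d_1\sigma_\xi^2\mathbf 1\{p=q\}\big|\le0.01(1+\|z_p\|+\|z_q\|).$$

The same holds for captions. On this event, an image has exactly one active feature if and only if $\|x_p\|^2-d_1\sigma_\xi^2\in[1/2,3/2]$. Two such images have the same feature if and only if their inner product exceeds $1/2$.

We can therefore select the pairs with one feature on each side and cluster both modalities without error. By Chernoff's bound, with probability $1-O(1/d)$ there are $\Omega(n)$ such pairs and each cluster has size $\Omega(n/d)$. Theorem 4.4(a) then matches the clusters, after enlarging the constant in (9).

Let $w_j,v_j$ be the means of matched clusters. Given the codes, the average noise in each true cluster is Gaussian with variance $O(d\sigma_\xi^2/n)$ per coordinate. The bound $\Pr(\chi^2_{d_1}>5d_1)\le e^{-d_1}$ and a union bound over the $2d$ clusters complete the proof. ∎

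## G Downstream Task

**Proof of Theorem 4.5.** By (11), an optimal model has $s=k$. The denominator of (4) is then $1$, and the numerator is $\Pr(z=z')$.

Now use the instance (15) with a good $W$ and $r=\lceil20\log d\rceil$. By (16) we may take $\Delta^2=1/(8r)$, so (9) reads $n=O(d\log^4d)$. Since $S_{ii}=3/2$, a pair is correct with probability $3/(2d)$.

(a) The marginals are uniform, so an optimal raw model has $s(i,\pi(j))=S_{ij}$. For any two prompts, the difference of the class scores is an affine function of $u_i\in\mathbb R^r$. By Sauer's bound, at most $(d+1)^{r+1}$ classifiers can arise.

A fixed classifier has accuracy above $1/2+t$ on at most a fraction $e^{-2dt^2}$ of all labelings. Take

$$t=\sqrt{(r+1)\log(d+1)/d}=O(\log d/\sqrt d).$$

By a union bound, the exceptional fraction of labelings is at most $(d+1)^{-(r+1)}$.

(b) On the success event of Appendix E.1, every concept occurs in the sample and $\pi$ is recovered. Let $\hat p_i>0$ be the empirical frequency of image $i$. Applying (11) to the empirical law of the recaptioned sample, every optimal model has

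$$s(i,\pi(j))=\mathbf 1\{i=j\}/\hat p_i.$$

With nonnegative outputs, its purity is $1$. With uniform class prompts, the true class has a positive score and every other class has score zero. ∎
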